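\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{restated}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{On Triangles in Edge Independent Graph Models:\\ A Proof by One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little is needed to show that an edge independent graph model with low
overlap has few triangles? Chanpuriya, Musco, Sotiropoulos, and Tsourakakis
proved this first with eigenvalues, and later with an inequality of Friedgut
whose usual proof nests two applications of Cauchy--Schwarz. We obtain their
theorem, with the same constant and in the same generality, by applying
$2xy\le tx^2+y^2/t$ once to each term of the expected triangle count and adding
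up. No outside result is used. The same step yields their bound for $k$-cycles
and the exact constant for each number of nodes.
\end{abstract}

\section{Introduction}

This note concerns random graphs built by tossing a separate coin for every pair
of nodes.

\begin{definition}[Edge Independent Graph Model]
Let $P\in[0,1]^{n\times n}$ be symmetric. A sample $G\sim\G(P)$ is an undirected
graph on $[n]$ in which the edges $\{i,j\}$, $i\le j$, are present
independently, with probabilities $P_{ij}$.
\end{definition}

Self-loops are allowed, but a triangle or cycle always has distinct nodes.
Chanpuriya, Musco, Sotiropoulos, and Tsourakakis \cite{CMST21} showed that such
a model can be rich in triangles only if its samples share many edges. Their
statement is about counting, which prompts the question:
\begin{quote}
\emph{Can the triangle bound be checked one triple of nodes at a time?}
\end{quote}

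\subsection{The Impossibility Result}

The tendency of samples to share edges is measured in \cite{CMST21} as follows.

\begin{definition}[Expected Overlap]
For independent $G_1,G_2\sim\G(P)$, put
\[
V(P)=\E|E(G_1)|,\qquad Ov(P)=\frac{\E|E(G_1)\cap E(G_2)|}{V(P)}.
\]
\end{definition}

We assume $P\neq0$ throughout, so that the ratio is defined. The theorem to be
proved is the main result of \cite{CMST21}.

\begin{theorem}[Expected Triangles]\label{thm:tri}
For every symmetric $P\in[0,1]^{n\times n}$, the number $\Delta(G)$ of triangles
in $G\sim\G(P)$ satisfies
\[
\E[\Delta(G)]\le\frac{\sqrt2}{3}\cdot Ov(P)^{3/2}\cdot V(P)^{3/2}.
\]
\end{theorem}

Our proof views a triangle as a wedge (two edges at a node $v$) together with
the opposite edge. We bound its probability by a weighted sum of the squared
probabilities of these two parts. Both parts can then be summed exactly. The
whole proof consists of Lemma~\ref{lem:overlap} and the
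display~\eqref{eq:main}. Theorems~\ref{thm:tight} and~\ref{thm:k} are further
uses of the same step and are not needed for it.

\subsection{Comparison with Known Proofs}

Every proof we know, including ours, reduces Theorem~\ref{thm:tri} by linearity
of expectation to
\begin{equation}\label{eq:core}
\sum_{v,i,j}Q_{ij}Q_{vi}Q_{vj}\le s^3,
\qquad\text{where } s=\Big(\sum_{i,j}Q_{ij}^2\Big)^{1/2},
\end{equation}
for a symmetric matrix $Q$. They differ in how they prove \eqref{eq:core}.

\medskip\noindent\textbf{Eigenvalues.}
The proof in \cite{CMST21} uses the spectral theorem and two trace identities to
turn \eqref{eq:core} into $\sum\lambda_i^3\le(\sum\lambda_i^2)^{3/2}$, which it
then proves by bounding the largest eigenvalue. Rivin \cite{Rivin} argued in the
same way for a fixed graph.

\medskip\noindent\textbf{Nested Cauchy--Schwarz.}
The later proof in \cite{CMST23} quotes Friedgut's inequality \cite{Friedgut},
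\begin{equation}\label{eq:friedgut}
\sum_{v,i,j}a_{ij}b_{vi}c_{vj}\le
\Big(\sum_{i,j}a_{ij}^2\sum_{v,i}b_{vi}^2\sum_{v,j}c_{vj}^2\Big)^{1/2}.
\end{equation}
Since \eqref{eq:core} is the case $a=b=c$, the work lies in the citation.
Supplying it gives the simplest earlier proof known to us:
\[
\sum_{i,j}Q_{ij}\sum_vQ_{vi}Q_{vj}
\le s\Big(\sum_{i,j}\Big(\sum_vQ_{vi}Q_{vj}\Big)^2\Big)^{1/2}
\le s\Big(\sum_{i,j}\sum_vQ_{vi}^2\sum_wQ_{wj}^2\Big)^{1/2}=s^3 .
\]
This applies Cauchy--Schwarz once to pass from triangles to closed walks of
length four, and again to bound those walks. In matrix notation, the second step
is submultiplicativity of the Frobenius norm.

\medskip\noindent\textbf{One square.}
Our proof of \eqref{eq:core} has one inequality in place of two, and that
inequality says only that the square of a real number is nonnegative. There is
no intermediate quantity to estimate. Written from first principles, it is about
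as long as the textbook proof of Cauchy--Schwarz, the tool that the previous
argument calls twice. The earlier proofs are already short on the page, so the
saving is in steps and prerequisites more than in lines.

\subsection{Related Work}

\noindent\textbf{Sources of the argument.}
Inequality \eqref{eq:friedgut} is a weighted form of the Loomis--Whitney
inequality \cite{LW} and a case of Finner's inequality \cite{Finner}. The
ingredients of our proof are also classical. Summing $2xy\le tx^2+y^2/t$ with a
constant $t$ is a standard proof of Cauchy--Schwarz. The split into a wedge and
an edge underlies the folklore observation that, in a graph with $m$ edges, a
node of degree $d$ lies in at most $\min(m,d^2/2)\le d\sqrt{m/2}$ triangles. It
also appears in the entropy proof of the unweighted bound and in algorithms that
treat nodes of high and low degree separately; see Ngo's survey \cite{Ngo}. What
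we add is to carry out this split term by term, with a weight $t$ that depends
on the center of the wedge and makes every remaining sum an identity. We are not
aware of this proof in print, though an argument so short may have been noticed
before.

\medskip\noindent\textbf{Sharper and more general bounds.}
The constant in Theorem~\ref{thm:tight} is due to Rivin \cite{Rivin}, who
optimized over the eigenvalues with Lagrange multipliers. The preprint
\cite{Maclaurin} notes that his argument covers weighted graphs, and extends the
bound to hypergraphs. Theorem~\ref{thm:k} is from \cite{CMST21}. Thus none of
the bounds below is new, and our contribution is the proof. For overlap in
models with dependent edges, see \cite{BYBS,CMST23}.

\section{Proof of the Impossibility Results}

Let $Q$ be $P$ with its diagonal set to zero, and put
\[
d_v=\sum_iQ_{vi}^2,\qquad
s=\Big(\sum_vd_v\Big)^{1/2}=\Big(\sum_{i,j}Q_{ij}^2\Big)^{1/2}.
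\]
Thus $d_v$ is the expected degree of $v$ in $G_1\cap G_2$, ignoring loops. If
$d_v=0$, then row $v$ of $Q$ vanishes and $v$ almost surely lies on no cycle.
Sums over $v$ therefore run only over nodes with $d_v>0$, and all other node
indices run over $[n]$. (If $s=0$, the sums over $v$ are empty.)

We first express $s$ through the overlap. This bookkeeping step is as in
\cite{CMST21}.

\begin{lemma}\label{lem:overlap}
$s^2\le2\cdot Ov(P)\cdot V(P)$.
\end{lemma}
\begin{proof}
The edge $\{i,j\}$ lies in both $G_1$ and $G_2$ with probability $P_{ij}^2$, so
$Ov(P)\cdot V(P)=\sum_{i\le j}P_{ij}^2\ge\sum_{i<j}P_{ij}^2=s^2/2$.
\end{proof}

\subsection{Triangles}

For real $x,y$ and $t>0$, expanding $(tx-y)^2\ge0$ gives
\begin{equation}\label{eq:square}
xy\le\frac t2\,x^2+\frac1{2t}\,y^2 .
\end{equation}

\begin{restated}
For every symmetric $P\in[0,1]^{n\times n}$ and $G\sim\G(P)$,
\[
\E[\Delta(G)]\le\frac{\sqrt2}{3}\cdot Ov(P)^{3/2}\cdot V(P)^{3/2}.
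\]
\end{restated}
\begin{proof}
An ordered triple $(v,i,j)$ forms a triangle with probability
$Q_{ij}\cdot Q_{vi}Q_{vj}$, and each triangle has six orderings. By
\eqref{eq:square} with $x=Q_{ij}$, $y=Q_{vi}Q_{vj}$, and $t=d_v/s$,
\begin{equation}\label{eq:main}
6\,\E[\Delta(G)]
\le\sum_v\sum_{i,j}\Big(\frac{d_v}{2s}\,Q_{ij}^2+\frac{s}{2d_v}\,Q_{vi}^2Q_{vj}^2\Big)
=\sum_v\Big(\frac{d_v}{2s}\,s^2+\frac{s}{2d_v}\,d_v^2\Big)
=s\sum_vd_v=s^3 .
\end{equation}
Lemma~\ref{lem:overlap} finishes the proof, since $2^{3/2}/6=\sqrt2/3$.
\end{proof}

The weight $t=d_v/s$ is simply the one that makes the two contributions at $v$
equal. Symmetry is not what saves the second inequality, since the same line
proves \eqref{eq:friedgut} in full. Indeed, scale $a,b,c$ to have unit sums of
squares, take $t_v=\sum_ib_{vi}^2$, and omit any $v$ with $t_v=0$. Then
\eqref{eq:square} bounds the left side of \eqref{eq:friedgut} by
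$\frac12\sum_vt_v+\frac12\sum_{v,j}c_{vj}^2\le1$.

Leaving out the triples with a repeated node leads to the best constant for each
$n$. In particular, $\sqrt2/3$ cannot be replaced by a smaller constant
independent of $n$.

\begin{theorem}[Tight Form of the Triangle Bound]\label{thm:tight}
For $n\ge3$, symmetric $P\in[0,1]^{n\times n}$, and $G\sim\G(P)$,
\[
\E[\Delta(G)]\le\frac{n-2}{\sqrt{n(n-1)}}\cdot\frac{\sqrt2}{3}\cdot
Ov(P)^{3/2}\cdot V(P)^{3/2}.
\]
For each $\gamma\in(0,1]$, the Erd\H{o}s--R\'enyi model with edge probability
$\gamma$ has overlap $\gamma$ and attains equality.
\end{theorem}
\begin{proof}
Fix $v$ and sum only over $(i,j)$ with $v,i,j$ distinct. Then
\[
\sum Q_{ij}^2=s^2-2d_v,\qquad
\sum Q_{vi}^2Q_{vj}^2=d_v^2-\sum_{i\ne v}Q_{vi}^4\le\frac{n-2}{n-1}\,d_v^2 .
\]
Here we used that $N$ numbers with sum $\sigma$ have sum of squares at least
$\sigma^2/N$. The same fact gives $\sum_vd_v^2\ge s^4/n$. Apply
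\eqref{eq:square} with $t=\rho\,d_v/s$, where $\rho=\sqrt{n/(n-1)}$:
\begin{align*}
6\,\E[\Delta(G)]
&\le\sum_v\Big(\frac{\rho\,d_v}{2s}(s^2-2d_v)+\frac{s\,d_v}{2\rho}\cdot\frac{n-2}{n-1}\Big)\\
&\le\frac{s^3}{2}\Big(\rho\cdot\frac{n-2}{n}+\frac1\rho\cdot\frac{n-2}{n-1}\Big)
=\frac{n-2}{\sqrt{n(n-1)}}\,s^3 .
\end{align*}
Lemma~\ref{lem:overlap} now gives the bound. If $P$ equals $\gamma$ off the
diagonal and $0$ on it, then $V(P)=\gamma\binom n2$ and $Ov(P)=\gamma$, and both
sides of the bound equal $\gamma^3\binom n3$.
\end{proof}

\subsection{Longer Cycles}

For a longer cycle, the edge and the wedge are replaced by the edges in even and
in odd positions.

\begin{theorem}[Expected $k$-cycles]\label{thm:k}
For $k\ge3$ and symmetric $P\in[0,1]^{n\times n}$, the number $C_k(G)$ of
$k$-cycles in $G\sim\G(P)$ satisfies
\[
\E[C_k(G)]\le\frac{2^{k/2}}{2k}\cdot Ov(P)^{k/2}\cdot V(P)^{k/2}.
\]
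\end{theorem}
\begin{proof}
Along a closed walk $v,i_1,\dots,i_{k-1},v$, let $x$ be the product of the
entries of $Q$ on the even-numbered steps, and $y$ the product on the
odd-numbered steps. A $k$-cycle is traced by $2k$ such walks and is present with
probability $xy$. All other walks have $xy\ge0$, so $2k\,\E[C_k(G)]\le\sum xy$,
the sum being over all walks.

Fix $v$. Each of $i_1,\dots,i_{k-1}$ occurs in exactly one factor of $x$ and one
factor of $y$, so the sums of $x^2$ and $y^2$ over these indices factorize. The
first and last steps each contribute $d_v$, and every other step contributes
$s^2$. For odd $k$ this gives $\sum x^2=s^{k-1}$ and $\sum y^2=d_v^2s^{k-3}$,
and we take $t=d_v/s$. For even $k$ both sums equal $d_vs^{k-2}$, and we take
$t=1$. In either case \eqref{eq:square} bounds the contribution of $v$ by
$d_vs^{k-2}$. Summing over $v$ gives $2k\,\E[C_k(G)]\le s^k$, and
Lemma~\ref{lem:overlap} completes the proof.
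\end{proof}

\section{Conclusion}

The trade-off between overlap and triangle count follows from one nonnegative
square per ordered triple of nodes, weighted by the expected degrees in the
intersection of two samples. It would be interesting to know whether such
termwise bounds can also give sharp constants for the dependent models of
\cite{CMST23}.

\end{document}
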